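\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A maximum-principle proof of the extremality of mutually unbiased
bases for isotropic Gaussian Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
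Complete systems of mutually unbiased bases (MUBs), in the dimensions where
they exist, solve an extreme-value problem. Semre and Frankel showed that no
union of \(d+1\) orthonormal bases of \(\C^d\) samples a stochastically larger
maximum energy from an isotropic Gaussian traceless Hamiltonian. Their proof
quotes the Gaussian correlation inequality for centered convex sets. We give a
short proof that includes this inequality and uses only calculus and
Pr\'ekopa's theorem on log-concave marginals. After a quadratic correction,
the logarithmic heat flow of a convex Lipschitz function solves a parabolic
equation whose right-hand side is monotone and subadditive in the Hessian. The
maximum principle makes the corrected flow subadditive, and the theorem follows
by evaluating it at one point.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Orthonormal bases of \(\C^d\) are called mutually unbiased when
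\begin{equation}
  \abs{\langle\psi\vert\phi\rangle}^2=\frac1d
  \label{eq:mub}
\end{equation}
for any two vectors \(\psi,\phi\) taken from different bases. At most \(d+1\)
bases can be related in this way. A system of that size is called complete,
and one is available whenever \(d\) is a prime power \cite{WF}.

Semre and Frankel \cite{SF} found that complete systems are also optimal for
locating extreme energies. Let \(H\) be a standard Gaussian element of the
space of traceless Hermitian \(d\times d\) matrices, and let \(M_{\mathcal S}\)
be the largest value of \(\bra\psi H\ket\psi\) over the states in a list
\(\mathcal S\). Their main theorem says that if \(\mathcal M\) is the union of
a complete MUB system and \(\mathcal S\) is any union of \(d+1\) orthonormal
bases, then
\begin{equation}
  \Prob(M_{\mathcal S}\le t)\ge\Prob(M_{\mathcal M}\le t)
  \qquad(t\in\R).
  \label{eq:intro-order}
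\end{equation}

Each basis imposes a convex constraint with zero Gaussian barycenter, and
unbiased bases impose independent constraints. The difficulty in
Eq.~\eqref{eq:intro-order} is to show that dependence can only raise the
probability that all the constraints hold. Royen's correlation inequality
\cite{Royen} does not apply directly, because the constraints are not
origin-symmetric for \(d\ge3\). The proof in \cite{SF} cites its extension to
centered sets by Nakamura and Tsuji \cite{NT}, who follow Milman \cite{Milman}
in working through inverse Brascamp--Lieb inequalities. That extension has
since been reproved, in stronger forms, by Courtade \cite{Courtade} with
coupled F\"ollmer processes and by Al-Ghattas and Gamarnik \cite{AG} with a
minimization over pairs of convex sets.

We prove Eq.~\eqref{eq:intro-order} without assuming any correlation
inequality. For a convex Lipschitz function \(V\) on \(\R^n\) and a standard
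Gaussian vector \(G\), put
\begin{equation}
  u_V(s,y)=-\log\E\,e^{-V(y+\sqrt s\,G)},
  \qquad
  \Phi_V(s,x)=\max_{y\in\R^n}
  \Bigl\{u_V(s,y)-\frac{\abs{y-x}^2}{2s}\Bigr\}.
  \label{eq:flow}
\end{equation}
The maximization removes the gradient term from the equation satisfied by
\(u_V\). The argument then has two steps:
\begin{equation*}
  \begin{aligned}
    \text{heat equation}
    &\longrightarrow
    \partial_s\Phi_V=\tfrac12\Tr\bigl[D^2\Phi_V\,(I+sD^2\Phi_V)^{-1}\bigr],\\
    \text{maximum principle}
    &\longrightarrow
    \Phi_{V_1+\dots+V_m}\le\Phi_{V_1}+\dots+\Phi_{V_m}.
  \end{aligned}
\end{equation*}
When the \(V_a\) are large multiples of the distances to the constraint sets,
the second line at \((s,x)=(1,0)\) gives the required inequality.

The contribution is this proof; the inequalities are known. The reduction to
centered convex sets is that of \cite{SF}. The quantity \(\Phi_V(1,0)\) is a
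functional version of the optimally tilted Gaussian measure used in
\cite{Courtade,AG}, and the trace inequality behind the second step also
occurs in \cite{Courtade}. To our knowledge, the derivation by a parabolic
comparison is new.

Section~\ref{sec:geometry} describes the convex sets attached to orthonormal
bases. Section~\ref{sec:correlation} proves the correlation inequality, and
Section~\ref{sec:extremality} deduces the extremality theorem.
Section~\ref{sec:discussion} compares the argument with earlier proofs.

\section{Orthonormal bases and their sublevel sets}
\label{sec:geometry}

\subsection{The isotropic energy field}

Let \(d\ge2\). The traceless Hermitian \(d\times d\) matrices form a Euclidean
space \(\mathfrak h_0(d)\) with inner product \(\Tr(TT')\). Throughout, \(H\)
is a standard Gaussian vector in this space. For a unit vector \(\psi\), write
\begin{equation}
  Q_\psi=\ket\psi\!\bra\psi-\frac Id,
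  \qquad
  X_\psi=\Tr(HQ_\psi)=\bra\psi H\ket\psi.
\end{equation}
These energies are jointly Gaussian, with
\begin{equation}
  \Cov(X_\psi,X_\phi)=\Tr(Q_\psi Q_\phi)
  =\abs{\langle\psi\vert\phi\rangle}^2-\frac1d.
  \label{eq:covariance}
\end{equation}
A labeled union of bases is a list
\(\mathcal S=(\mathcal B_1,\ldots,\mathcal B_m)\) of orthonormal bases, which
may overlap or coincide. Its maximum and its Gaussian width are
\begin{equation}
  M_{\mathcal S}=\max_{a}\max_{\psi\in\mathcal B_a}X_\psi,
  \qquad
  W(\mathcal S)=\E M_{\mathcal S}.
\end{equation}

\subsection{Sublevel sets of a single basis}

For an orthonormal basis \(\mathcal B\) and \(t\in\R\), define the closed
convex set
\begin{equation}
  K_t(\mathcal B)=\bigl\{T\in\mathfrak h_0(d):
  \bra\psi T\ket\psi\le t\ \text{ for all }\psi\in\mathcal B\bigr\}.
\end{equation}
Thus \(M_{\mathcal S}\le t\) exactly when \(H\in\bigcap_aK_t(\mathcal B_a)\).

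\begin{lemma}[Common measure and centering]
\label{lem:basis}
The probability \(p_d(t)=\Prob(H\in K_t(\mathcal B))\) is the same for every
orthonormal basis \(\mathcal B\), and
\(\E\bigl[H\,\ind_{K_t(\mathcal B)}(H)\bigr]=0\).
\end{lemma}

\begin{proof}
Conjugation by a unitary \(U\) is an isometry of \(\mathfrak h_0(d)\), so it
preserves the law of \(H\). It maps \(K_t(\mathcal B)\) onto
\(K_t(U\mathcal B)\), which proves the first claim. If \(U\) permutes the
vectors of \(\mathcal B\) up to phases, it maps \(K_t(\mathcal B)\) onto
itself, and therefore commutes with
\(C=\E[H\,\ind_{K_t(\mathcal B)}(H)]\). Phase changes show that \(C\) is
diagonal in \(\mathcal B\), and permutations show that its diagonal entries
are equal. Since \(\Tr C=0\), we get \(C=0\).
\end{proof}

\section{Centered-convex correlation from the maximum principle}
\label{sec:correlation}

In this section \(G\) is a standard Gaussian vector in \(\R^n\), with law
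\(\gamma\). The operators \(\nabla\), \(D^2\) and \(\Delta\) act on the space
variable, and \(\preceq\) is the positive semidefinite order. The one result we
quote is Pr\'ekopa's theorem \cite{Prekopa}: if
\(f:\R^n\times\R^n\to[0,\infty)\) is log-concave, then so is
\(y\mapsto\int f(y,z)\dd z\).

\subsection{The corrected heat flow}

For \(s>0\) and an \(n\times n\) matrix \(A\succeq0\), set
\begin{equation}
  F_s(A)=\frac12\Tr\bigl[A(I+sA)^{-1}\bigr]
  =\frac{n-\Tr\,(I+sA)^{-1}}{2s}.
  \label{eq:F}
\end{equation}

\begin{lemma}[Evolution equation]
\label{lem:flow}
Let \(V:\R^n\to\R\) be convex and \(L\)-Lipschitz. The function
\(\Phi=\Phi_V\) in Eq.~\eqref{eq:flow} is smooth on \((0,\infty)\times\R^n\)
and satisfies
\begin{equation}
  D^2\Phi\succeq0,
  \qquad
  \partial_s\Phi=F_s(D^2\Phi).
  \label{eq:pde}
\end{equation}
Moreover, \(\sup_x\abs{\Phi(s,x)-V(x)}\) is bounded for \(0<s\le1\) and tends
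to zero as \(s\downarrow0\).
\end{lemma}

\begin{proof}
Write \(u=u_V\). Since \(e^{-V}\) grows at most exponentially, \(e^{-u}\) is a
smooth positive solution of the heat equation
\(\partial_se^{-u}=\frac12\Delta e^{-u}\). Equivalently,
\begin{equation}
  \partial_su=\tfrac12\Delta u-\tfrac12\abs{\nabla u}^2.
  \label{eq:heat}
\end{equation}
We also have
\begin{equation}
  0\preceq D^2u\prec I/s.
  \label{eq:hessian}
\end{equation}
The lower bound is Pr\'ekopa's theorem for
\(f(y,z)=e^{-V(y+\sqrt s\,z)-\abs z^2/2}\). For the upper bound, note that
\[
  \frac{\abs y^2}{2s}-u(s,y)
  =\log\int e^{\langle y,z\rangle/s-\abs z^2/(2s)-V(z)}\dd z
  -\frac n2\log(2\pi s).
\]
The Hessian of the right-hand side is the covariance matrix of \(z/s\) under a
positive probability density, so it is positive definite.

The function \(u(s,\cdot)\) inherits the Lipschitz constant \(L\) from \(V\),
so the maximum in Eq.~\eqref{eq:flow} is attained. By Eq.~\eqref{eq:hessian},
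the maximized expression is strictly concave. Its maximizer \(y=y(s,x)\) is
therefore the unique solution of
\begin{equation}
  y-s\nabla u(s,y)=x.
  \label{eq:critical}
\end{equation}
Put \(B=D^2u(s,y)\). As \(I-sB\) is invertible, the implicit function theorem
shows that \(y\), and hence \(\Phi\), is smooth, with \(D_xy=(I-sB)^{-1}\).
Because \(y\) is a critical point, its variation does not contribute to the
first derivatives of \(\Phi\). Equations~\eqref{eq:heat} and
\eqref{eq:critical} thus give
\[
  \nabla\Phi=\frac{y-x}{s},
  \qquad
  \partial_s\Phi=\partial_su(s,y)+\frac{\abs{y-x}^2}{2s^2}=\frac12\Tr B.
\]
Differentiating the first identity yields
\(I+sD^2\Phi=(I-sB)^{-1}\succeq I\). Hence \(D^2\Phi\succeq0\) and
\(sB=I-(I+sD^2\Phi)^{-1}\), which proves Eq.~\eqref{eq:pde}.

Finally, the Lipschitz bounds on \(V\) and \(u\) give
\[
  \abs{u(s,x)-V(x)}\le\log\E\,e^{L\sqrt s\,\abs G},
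  \qquad
  0\le\Phi(s,x)-u(s,x)\le\max_{r\ge0}\Bigl(Lr-\frac{r^2}{2s}\Bigr)
  =\frac{sL^2}{2}.
\]
Both upper bounds are finite and decrease to zero as \(s\downarrow0\).
\end{proof}

\subsection{Subadditivity of the flow}

\begin{lemma}[Trace inequality]
\label{lem:trace}
If \(A,A_1,\ldots,A_k\succeq0\) and \(A\preceq\sum_jA_j\), then
\(F_s(A)\le\sum_jF_s(A_j)\) for every \(s>0\).
\end{lemma}

\begin{proof}
Let \(\bar A=\sum_jA_j\). Inversion reverses the order of positive definite
matrices. The second form in Eq.~\eqref{eq:F} therefore gives
\(F_s(A)\le F_s(\bar A)\), and the first gives
\[
  F_s(\bar A)=\frac12\sum_j\Tr\bigl[A_j(I+s\bar A)^{-1}\bigr]
  \le\frac12\sum_j\Tr\bigl[A_j(I+sA_j)^{-1}\bigr]=\sum_jF_s(A_j).
  \qedhere
\]
\end{proof}

\begin{proposition}[Subadditivity]
\label{prop:subadditive}
Let \(V_1,\ldots,V_m:\R^n\to\R\) be convex and Lipschitz, and let
\(V=\sum_aV_a\). Then \(\Phi_V\le\sum_a\Phi_{V_a}\) on \((0,1]\times\R^n\).
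\end{proposition}

\begin{proof}
Fix \(\varepsilon>0\), and suppose that
\[
  w(s,x)=\Phi_V(s,x)-\sum_a\Phi_{V_a}(s,x)
  -\varepsilon\abs x^2-(n+1)\varepsilon s
\]
is positive somewhere in \((0,1]\times\R^n\). By Lemma~\ref{lem:flow}, the
difference \(\Phi_V-\sum_a\Phi_{V_a}\) is bounded there and tends to zero
uniformly as \(s\downarrow0\). Hence \(w\) attains its maximum at a point with
\(0<s\le1\). At that point \(\partial_sw\ge0\) and \(D^2w\preceq0\). The latter
condition reads
\[
  D^2\Phi_V\preceq\sum_aD^2\Phi_{V_a}+2\varepsilon I.
\]
Equation~\eqref{eq:pde} and Lemma~\ref{lem:trace} now give
\[
  \partial_s\Phi_V
  \le\sum_a\partial_s\Phi_{V_a}+F_s(2\varepsilon I)
  \le\sum_a\partial_s\Phi_{V_a}+n\varepsilon.
\]
Thus \(\partial_sw\le-\varepsilon\), a contradiction. So \(w\le0\), and we let
\(\varepsilon\downarrow0\).
\end{proof}

\subsection{From convex functions to centered sets}

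We now recover the inequality of Nakamura and Tsuji \cite{NT} for the standard
Gaussian measure.

\begin{proposition}[Correlation of centered convex sets]
\label{prop:correlation}
Let \(K_1,\ldots,K_m\subseteq\R^n\) be closed convex sets with
\(\E[G\,\ind_{K_a}(G)]=0\) for each \(a\). Then
\begin{equation}
  \gamma\Bigl(\bigcap_aK_a\Bigr)\ge\prod_a\gamma(K_a).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that every \(\gamma(K_a)\) is positive. For \(k>0\), the
function \(V_a=k\dist(\cdot,K_a)\) is convex and Lipschitz, and
\(e^{-V_a}\ge\ind_{K_a}\). Shifting the Gaussian density, and then using
\(e^r\ge1+r\) and the centering, we obtain for every \(y\)
\[
  \E\,e^{-V_a(y+G)}\ge\Prob(y+G\in K_a)
  =e^{-\abs y^2/2}\,\E\bigl[e^{\langle y,G\rangle}\ind_{K_a}(G)\bigr]
  \ge e^{-\abs y^2/2}\gamma(K_a).
\]
By Eq.~\eqref{eq:flow}, this says that \(\Phi_{V_a}(1,0)\le-\log\gamma(K_a)\).
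With \(V=\sum_aV_a\), Proposition~\ref{prop:subadditive} gives
\[
  -\log\E\,e^{-V(G)}=u_V(1,0)\le\Phi_V(1,0)
  \le\sum_a\Phi_{V_a}(1,0)\le-\sum_a\log\gamma(K_a).
\]
As \(k\to\infty\), the function \(e^{-V}\) decreases to the indicator of
\(\bigcap_aK_a\). Dominated convergence finishes the proof.
\end{proof}

\section{Stochastic extremality of complete MUB unions}
\label{sec:extremality}

\subsection{The extremality theorem}

\begin{theorem}[Semre and Frankel \cite{SF}]
\label{thm:main}
Let \(d\ge2\) be a dimension in which a complete MUB system exists, and let
\(\mathcal M\) be the labeled union of such a system. For every labeled union
\(\mathcal S\) of \(d+1\) orthonormal bases of \(\C^d\),
\begin{equation}
  \Prob(M_{\mathcal S}\le t)\ge\Prob(M_{\mathcal M}\le t)
  \qquad\text{for all }t\in\R.
  \label{eq:order}
\end{equation}
Consequently,
\begin{equation}
  W(\mathcal S)\le W(\mathcal M),
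  \qquad
  \E\min_{\psi\in\mathcal M}X_\psi\le\E\min_{\psi\in\mathcal S}X_\psi.
  \label{eq:means}
\end{equation}
\end{theorem}

\begin{proof}
Write \(\mathcal S=(\mathcal B_1,\ldots,\mathcal B_{d+1})\), and identify
\(\mathfrak h_0(d)\) isometrically with \(\R^{d^2-1}\).
Lemma~\ref{lem:basis} and Proposition~\ref{prop:correlation} give
\[
  \Prob(M_{\mathcal S}\le t)
  =\Prob\Bigl(H\in\bigcap_aK_t(\mathcal B_a)\Bigr)\ge p_d(t)^{d+1}.
\]
In \(\mathcal M\), energies from different bases are uncorrelated by
Eqs.~\eqref{eq:mub} and \eqref{eq:covariance}. The \(d+1\) blocks of energies
are jointly Gaussian and hence independent, so
\(\Prob(M_{\mathcal M}\le t)=p_d(t)^{d+1}\). This proves
Eq.~\eqref{eq:order}.

The energies in one basis sum to \(\Tr H=0\), so both maxima are nonnegative.
Integrating their tail probabilities over \(t\ge0\) gives the first inequality
in Eq.~\eqref{eq:means}. Since \(-H\) has the law of \(H\), the expected
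minimum over a list is minus its width, and the second inequality follows.
\end{proof}

\subsection{Scope of the argument}

The number \(d+1\) plays no role in the proof. In every dimension \(d\ge2\),
any \(m\) orthonormal bases satisfy \(\Prob(M_{\mathcal S}\le t)\ge p_d(t)^m\),
with equality if they are mutually unbiased. As in \cite{SF}, the Hamiltonian
is isotropic and the competitors are unions of bases. We make no claim about
other ensembles or arbitrary lists of states, and we do not classify the cases
of equality.

\section{Discussion}
\label{sec:discussion}

\subsection{The role of the quadratic correction}

The maximum principle cannot be applied directly to \(u_V-\sum_au_{V_a}\).
Substituting \(\sum_au_{V_a}\) into Eq.~\eqref{eq:heat} leaves the cross terms
\(\langle\nabla u_{V_a},\nabla u_{V_b}\rangle\), which have no fixed sign. The
correction in Eq.~\eqref{eq:flow} cancels the gradient term. In exchange, the
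Laplacian is replaced by the nonlinear operator \(F_s\), and
Lemma~\ref{lem:trace} shows that this nonlinearity has the right sign.

The individual devices are classical: the Cole--Hopf transformation and the
weak parabolic maximum principle \cite{Evans}, and quadratic sup-convolution
\cite{LL}. A similar pairing of the heat flow with a quadratic envelope occurs
in the Schr\"odinger--Bass transport problem \cite{HLMPT}.

\subsection{Comparison with earlier proofs}

A shift of the Gaussian density shows that
\[
  e^{-\Phi_V(1,0)}=\min_{y\in\R^n}\E\,e^{-V(G)+\langle y,G\rangle}.
\]
With an indicator in place of \(e^{-V}\), this is the functional of Al-Ghattas
and Gamarnik \cite{AG}, whose Section~1.1.2 traces the earlier uses of optimal
tilting. Their main theorem contains the analogue of
Proposition~\ref{prop:subadditive} for sets, and their variations under linear
maps and translations correspond to our derivatives in \(s\) and \(x\). They
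must first construct a minimizing pair of convex sets, using a penalization, a
tilted Milman--Pajor inequality and a compactness argument. Here the functions
stay fixed, and the extremum is taken over a point of \((0,1]\times\R^n\).

Courtade's proof \cite{Courtade} is the shortest earlier route known to us.
Proposition~\ref{prop:subadditive} can also be deduced from his Corollary~2,
and the subadditivity in Lemma~\ref{lem:trace} is the last step of his
Lemma~13. His argument represents entropy through F\"ollmer martingales,
selects a common volatility by semidefinite duality, constructs a weak
solution of a coupled stochastic system, and projects onto the shared noise.
None of these steps is needed above. The two approaches are linked by the
identity
\[
  F_s(A)=\frac12\min_{\Gamma=\Gamma^{\mathsf T}}
  \Bigl\{\Tr(\Gamma A\Gamma)+\frac1s\Tr\bigl[(I-\Gamma)^2\bigr]\Bigr\},
\]
which exhibits Eq.~\eqref{eq:pde} as the dynamic programming equation for the
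martingale cost he uses. Lemma~\ref{lem:flow} solves that equation explicitly,
so no process has to be constructed.

These works, like \cite{NT}, prove more than Theorem~\ref{thm:main} requires.
Unequal covariances are treated in \cite{NT,Courtade}, equality cases in
\cite{NT,AG}, and an entropic statement for general centered measures in
\cite{Courtade}. We have not addressed those extensions.

\section{Conclusion}
\label{sec:conclusion}

For an isotropic Gaussian traceless Hamiltonian, the extremality of a complete
MUB system among unions of \(d+1\) orthonormal bases rests on three facts.
Unitary symmetry centers the constraint imposed by each basis, unbiasedness
makes these constraints independent, and the corrected heat flow is
subadditive on convex Lipschitz functions. The last fact carries the analytic
content. Given Pr\'ekopa's theorem, it follows from one differentiation, one
trace inequality and the maximum principle.

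\end{document}
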